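# Blocking flow with arbitrary capacities is in NC

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a deterministic parallel algorithm that finds an exact blocking flow in polylogarithmic time with polynomially many processors. The network may have any depth and any capacities. The bounds hold for real capacities under unit-cost arithmetic, and for integer capacities written in binary they place the problem in $\mathcal{NC}$. Maximum flow on such inputs is $\mathcal P$-complete. The algorithm is a reduction to bipartite matching with small weights, which was recently shown to be in $\mathcal{NC}$. Instead of processing the capacities scale by scale, it removes a $1/O(\log m)$ fraction of the remaining capacity constraints in each iteration.

For acyclic networks with $n$ vertices, $m$ edges and depth $r$ we give two more economical implementations, again exact and with unit-cost arithmetic. One is deterministic and takes $r^2m^{o(1)}$ time on $m$ processors. The other is randomized and takes $\sqrt n\,m^{o(1)}$ time and $(m+n^{1.5})m^{o(1)}$ work.

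## 1. Introduction

A *network* is a directed graph $G=(V,E)$ with $n$ vertices, $m$ edges, capacities $u_e\ge0$, a source $s$ and a sink $t$. A *flow* $f$ satisfies $0\le f_e\le u_e$ and is conserved at all vertices except $s$ and $t$. An edge is *saturated* if $f_e=u_e$, and $f$ is *blocking* if the saturated edges meet every directed $s$-$t$ path. The *depth* $r$ of an acyclic network is the largest number of edges on a directed path. The notation $\tilde O$ hides factors polylogarithmic in $m$.

A blocking flow computation is the basic step of Dinic's maximum flow algorithm [6] and of a minimum cost flow algorithm of Goldberg and Tarjan [10]. Sequentially it takes $\tilde O(m)$ time [23]. The parallel algorithms of Shiloach and Vishkin [22], Goldberg and Tarjan [9], and Vishkin [24] take $\tilde O(n)$ time. For arbitrary capacities this is still the bound quoted in recent work [15].

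Faster algorithms are known for restricted inputs. Cheriyan and Maheshwari [4] gave an $\mathcal{RNC}$ algorithm for three-layer networks, and showed that finding the lexicographically first blocking flow is $\mathcal P$-complete. Cohen [5] introduced path counts and obtained time polynomial in $r$ and $\log m$ for polynomially bounded integer capacities; the method was developed further in [13]. For such capacities even maximum flow reduces to bipartite matching. It is therefore in $\mathcal{RNC}$ [16], and now in $\mathcal{NC}$ by the theorem of Chatterjee, Ghosh, Gurjar, Raj and Thierauf [3].

Larger capacities can be handled by scaling, but then the time grows with the number of bits in a capacity. For maximum flow, polylogarithmic time is impossible unless $\mathcal P=\mathcal{NC}$ [12]. Cohen [5, Sections 1 and 2] pointed out that no such obstacle was known for blocking flow, and recorded as open whether the problem is in $\mathcal{NC}$ or $\mathcal P$-complete. We settle this question.

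**Theorem 1.1** *A blocking flow in any network with real capacities can be computed deterministically in $\operatorname{polylog}(m)$ time using $\operatorname{poly}(m)$ processors, where an addition, subtraction, comparison or halving counts as one operation. If the capacities are integers written in binary, an integral blocking flow can be computed in $\mathcal{NC}$.*

The matching algorithm of [3] is used as a black box. With [16] in its place, the same proof gives an $\mathcal{RNC}$ algorithm, which to our knowledge was not known either. Other replacements give algorithms that do much less work.

**Theorem 1.2** *With unit-cost arithmetic, a blocking flow in an acyclic network with real capacities can be computed*

*i. deterministically in $r^2m^{o(1)}$ time using $m$ processors, or*

*ii. with high probability in $\sqrt n\,m^{o(1)}$ time and $(m+n^{1.5})m^{o(1)}$ work.*

*In both parts $m^{o(1)}$ stands for $2^{O(\sqrt{\log m})}$.*

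| algorithm | capacities | time | work |
|---|---|---|---|
| [22, 24] | arbitrary | $\tilde O(n)$ | $\tilde O(n^2)$ |
| [5] | integers $\le\operatorname{poly}(m)$ | $\tilde O(r^2)$ | $\tilde O(mr)$ |
| [3] with scaling | integers $\le u_{\max}$ | $\tilde O(\log u_{\max})$ | polynomial |
| Theorem 1.1 | arbitrary | $\tilde O(1)$ | polynomial |
| Theorem 1.2(i) | arbitrary | $r^2m^{o(1)}$ | $r^2m^{1+o(1)}$ |
| Theorem 1.2(ii), randomized | arbitrary | $\sqrt n\,m^{o(1)}$ | $(m+n^{1.5})m^{o(1)}$ |

Table 1: Exact blocking flows in acyclic networks

The proof and the paper are organized as follows.

In Section 2 we pass to circulations and allow infinite capacities. Our measure of progress is the number of edges of finite capacity. An edge stops counting when it is saturated, or when its capacity is shown to be irrelevant and is raised to infinity.

In Section 3 we block the network approximately at all scales at once. The result is a *cushion*: a circulation whose value on each edge is far larger than anything that could still be added to that edge. Given a cushion, we can push flow around undirected cycles without making any flow value negative.

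In Section 4 we use this freedom on many cycles at once. Pushing around many edge-disjoint cycles from an interior point is familiar from parallel matching algorithms [17, 1], and treating large edges as infinite is familiar from strongly polynomial flow algorithms [18]. The difficulty here is that a cycle may pass through an edge whose cushion is exponentially smaller than every capacity on the cycle. No affordable push then saturates anything. We choose the cycles so that each one contains exactly one of two edges that are forced to carry nearly the same flow. An affordable push separates the remaining capacities of these two edges by more than their flows can differ. The larger of the two capacities then becomes irrelevant.

In Section 5 we combine these steps, prove Theorem 1.1, and list consequences for other flow problems. Section 6 proves Theorem 1.2, and Section 7 gives some open problems.

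## 2. Preliminaries

We work on a PRAM and use standard routines for sorting, transitive closure, spanning forests, Euler tours and computations on trees [14]. Maximal independent sets can be found deterministically in polylogarithmic time with near-linear work [11]. We also use the following result.

**Theorem 2.1 ([3])** *A maximum weight perfect matching in a bipartite graph with polynomially bounded integer weights can be found in $\mathcal{NC}$.*

Graphs may have loops and parallel edges, and isolated vertices are discarded. A *cycle* is a simple cycle with edge directions ignored; otherwise we say *directed cycle*. The *cycle rank* of a graph is the number of edges outside a spanning forest. Throughout, $K$ is the least power of two with $K\ge8m$, where $m$ is the initial number of edges.

### 2.1. Blocking circulations

An *instance* is a directed graph with capacities $u_e\in[0,\infty]$ in which every directed cycle has an edge of finite capacity. We call edges *finite* or *infinite* according to their capacity. Let $P(u)$ be the set of circulations $y$ with $0\le y\le u$. A member of $P(u)$ is *blocking* if it saturates an edge of every directed cycle. Equivalently, it is a coordinatewise maximal element of $P(u)$.

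To find a blocking flow, we add an infinite *return edge* $(t,s)$ and find a blocking circulation.

The *width* $w_u(e)$ of an edge is the maximum of $\min_{e'\in C}u_{e'}$ over the directed cycles $C$ through $e$. It is $0$ if there is no such cycle. Widths are finite. A nonnegative circulation is a sum of at most $m$ flows on directed cycles, so
$$y_e\le m\,w_u(e)\qquad\text{for all }y\in P(u).\tag{1}$$

To *release* an edge is to raise its capacity to $\infty$. We simplify an instance in three ways:

- We delete edges of width zero.
- We release edges, provided that $P(u)$ does not change.
- We *commit* a circulation $f\in P(u)$, that is, we replace $u$ by $u-f$.

The first two operations preserve the set of blocking circulations. For the third, if $f'$ is blocking for $u-f$, then $f+f'$ is blocking for $u$.

**Proposition 2.2** *If no member of $P(u)$ saturates any edge of a set $X$, then releasing all of $X$ does not change $P(u)$.*

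**Proof:** Suppose that $y\notin P(u)$ becomes feasible. For the largest $\lambda<1$ with $\lambda y\in P(u)$, the circulation $\lambda y$ saturates an edge of $X$. ∎

### 2.2. Signatures

Fix a spanning forest $T$ and an order $z_1,\dots,z_N$ of the edges outside it. Let $\Phi_j$ be the cycle in $T\cup\{z_j\}$. The *signature* of an edge $e$ is the $0$-$1$ vector whose $j$th entry tells whether $e\in\Phi_j$. We also use a dummy edge $\bot$. It lies on no cycle, and its signature, capacity and flow are zero.

**Proposition 2.3** *Let $1\le j\le N+1$, and let $a,b\in E\cup\{\bot\}$ have signatures that agree in positions $1,\dots,j-1$. Then every circulation $y\ge0$ satisfies*
$$|y_a-y_b|\le Y,\qquad\text{where }Y=\sum_{i\ge j}y_{z_i}.$$

**Proof:** Assume $a\ne b$. Let $G_j=T\cup\{z_1,\dots,z_{j-1}\}$ and $D=\{a,b\}\cap G_j$. The cycles $\Phi_1,\dots,\Phi_{j-1}$ span the cycle space of $G_j$ modulo 2, and each has an even number of edges in $D$. Hence $D$ is the set of edges of $G_j$ that cross some cut. The other edges of $G$ crossing this cut carry at most $Y$ in total.

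If $D=\{a,b\}$, conservation gives $|y_a-y_b|\le Y$ or $y_a+y_b\le Y$, and either suffices. Otherwise each of $a,b$ is either $\bot$, or some $z_i$ with $i\ge j$, or the only member of $D$. Then $y_a$ and $y_b$ both lie in $[0,Y]$. ∎

Two edges are *in series* if every cycle contains both or neither. For any choice of $T$, this holds exactly when their signatures are equal. By Proposition 2.3 with $j=N+1$, edges in series always carry equal flow.

An instance is *reduced* if all widths are positive and no two finite edges are in series. To reduce an instance, first delete the edges of width zero; this does not change the other widths. Then, in each class of finite edges in series, release all but one edge of least capacity. In a reduced instance the finite edges and $\bot$ have pairwise distinct signatures.

## 3. Obtaining a cushion

**Definition 3.1** A circulation $f\in P(u)$ is a *cushion* if the remaining capacities $\sigma=u-f$ are all positive and $f_e\ge K^3w_\sigma(e)$ for every edge $e$.

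### 3.1. A single scale

A *window problem* consists of capacities $\sigma$, a unit $\delta>0$, and a set $W$ of edges with $\sigma_e<K^6\delta$ for all $e\in W$. A *solution* is a circulation $g$, with values that are integer multiples of $\delta$, such that

(a) $0\le g_e\le K^7\delta$ for all $e$, and $g_e\le\sigma_e-\delta$ whenever $g_e>0$;

(b) every directed cycle that meets $W$ has an edge with $\sigma_e-g_e\le3\delta$.

Put $U=K^7$ and define integer capacities
$$c_e=\min\{U,\ \max\{0,\lfloor\sigma_e/\delta\rfloor-1\}\}.\tag{2}$$
They can be found by binary search. Their sum over $W$ satisfies $c(W)\le mK^6\le U/8$.

Call an integral $h\in P(c)$ *$W$-blocking* if every directed cycle that meets $W$ has an edge with $c_e<U$ and $h_e\ge c_e-1$. If $h$ is $W$-blocking, then $g=\delta h$ is a solution. Property (a) is immediate from (2). Property (b) holds because $c_e<U$ implies $\sigma_e<(c_e+2)\delta$.

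**Proposition 3.2** *Let $c\le U$ be integer capacities with $c(W)<U$. An integral $h\in P(c)$ that maximizes $h(W)$ is $W$-blocking, and it can be found in $\mathcal{NC}$.*

**Proof:** If $h$ is not $W$-blocking, some directed cycle $C$ meets $W$ and has $c_e=U$ or $h_e<c_e$ on all its edges. Add one unit around $C$, decompose the result into unit directed cycles, and discard those that miss $W$. The remaining circulation $h'$ has $h'(W)>h(W)$. It respects all capacities smaller than $U$, including those of $W$. It also respects the others, since $h'_e\le h'(W)\le c(W)<U$ for every $e$. This contradicts the choice of $h$.

To compute $h$, saturate the loops and set them aside. Replace each other edge $e$ by $c_e$ unit copies, and form a bipartite graph with a left and a right vertex for each copy. Join left $a$ to right $a$ with weight $0$; this stands for leaving $a$ unused. Join left $a$ to right $a'$ whenever the head of $a$ is the tail of $a'$, with weight $1$ if $a$ is a copy of an edge of $W$ and weight $0$ otherwise. Every perfect matching describes an integral $h\in P(c)$ and has weight $h(W)$, and every such $h$ arises in this way. Apply Theorem 2.1. ∎

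### 3.2. All scales together

**Algorithm 3.3** [Find a cushion in a reduced instance]

i. For each edge $e$, find a directed cycle $C_e\ni e$ that attains $w_u(e)$. Let $f$ be the sum, over all $e$, of $w_u(e)/K$ units of flow around $C_e$.

ii. Let $\tau_1$ be the least finite capacity. As long as possible, let $\tau_{i+1}$ be the least finite capacity that is at least $K\tau_i$. Put
$$W_i=\{e:\tau_i\le u_e<K\tau_i\},\qquad\delta_i=\tau_i/K^5.$$

iii. For $p=0,\dots,7$, perform the following *stage*. Set $\sigma\leftarrow u-f$. In parallel for all $i\equiv p\pmod 8$, find a solution $g^i$ of the window problem $(\sigma,\delta_i,W_i)$. Add all these solutions to $f$.

Step ii is done by sorting and pointer jumping.

**Proposition 3.4** *Algorithm 3.3 produces a cushion.*

**Proof:** In step i, each of at most $m$ cycles uses at most a $1/K$ fraction of any capacity. After this step,
$$w_u(e)/K\le f_e<u_e\qquad(e\in E).$$

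We check that each stage preserves $f<u$. Fix a finite edge $e$ that receives flow in the stage, and let $i$ be the largest index of the stage with $g^i_e>0$. Since $\delta_{j+1}\ge K\delta_j$ for all $j$, property (a) shows that the stage adds at most
$$\sigma_e-\delta_i+\sum_{q\ge1}K^7K^{-8q}\delta_i<\sigma_e$$
to $f_e$.

Now let $\sigma=u-f$ at termination, and let $C$ be a directed cycle. An edge of $C$ with least $u_e$ lies in some $W_i$. By (b), and because remaining capacities only decrease,
$$\min_{e\in C}\sigma_e\le3\tau_i/K^5\le K^{-4}\min_{e\in C}u_e.$$
Thus $w_\sigma(e)\le K^{-4}w_u(e)$ for every $e$, and so $f_e\ge w_u(e)/K\ge K^3w_\sigma(e)$. ∎

## 4. Eliminating capacity constraints

### 4.1. Finding edge-disjoint cycles

The following proof uses the scarcity of short cycles in a graph of large girth, as in [7].

**Proposition 4.1** *In a graph with $k\ge1$ edges and cycle rank at least $k/3$, one can find $\Omega(k/\log 2k)$ edge-disjoint cycles in $\mathcal{NC}$.*

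**Proof:** Let $R=\lceil\log_{13/12}2k\rceil$. For $\ell=1,\dots,2R+2$ in turn, select a maximal edge-disjoint family of cycles of length $\ell$ and delete its edges.

At the start of step $\ell$ there is no cycle shorter than $\ell$, so a path of length less than $\ell/2$ is the unique shortest path between its ends. A cycle of length $\ell\ge2$ consists of two edges and two such paths. Hence there are $O(k^2)$ cycles of length $\ell$, and they can be listed in $\mathcal{NC}$. A maximal independent set computation selects the family.

At the end no cycle has length at most $2R+2$. Every ball of radius at most $R$ therefore induces a tree, and the edges leaving it have distinct outer ends. Around any vertex, some such ball $S$ has at most $|S|/12$ leaving edges. Otherwise the ball of radius $R+1$ would have more than $(13/12)^{R+1}>2k$ vertices.

Removing $S$ and repeating, we partition the vertices into induced trees with at most $2k/12$ edges between them. So the final cycle rank is at most $k/6$. Deleting an edge lowers the cycle rank by at most one. Thus at least $k/6$ edges were deleted, and at least $k/(12R+12)$ cycles were selected. ∎

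### 4.2. Choosing the cycles

For the rest of Section 4, fix a reduced instance with capacities $\sigma$ and $k\ge1$ finite edges. Write $w=w_\sigma$, and let $A$ consist of the finite edges together with $\bot$.

Let $T$ be a maximum weight spanning forest for the weights $w$. Order the other edges so that $w(z_1)\ge\dots\ge w(z_N)$. Then every edge of $\Phi_j$ has width at least $w(z_j)$.

Call an index $j$ *branching* if it is the first position in which the signatures of some two members of $A$ differ. For each branching index fix one such pair, its *witness*. Define
$$G'=T\cup\{z_j: j\text{ is branching}\}.$$
All finite edges belong to $G'$, because the signature of a finite edge $z_j$ first differs from that of $\bot$ in position $j$. Let $H$ be obtained from $G'$ by contracting its infinite edges, so that the edges of $H$ are the $k$ finite edges.

**Proposition 4.2** *The cycle rank of $H$ is at least $k/3$.*

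**Proof:** Suppose that a vertex of $H$ has exactly one or two incident edges that are not loops. Call them $a$ and $b$, with $b=\bot$ if there is only one. They form a cut of $G'$. Let $j$ be the first position in which their signatures differ. Then $\Phi_j$ lies in $G'$ and crosses this cut exactly once, which is impossible.

So every vertex of $H$ has either no non-loop edges or at least three. At most $2k/3$ vertices are of the second kind, and a spanning forest has at most that many edges. ∎

Take $\nu$ edge-disjoint cycles of $H$. Fix a spanning forest $F$ of the infinite edges of $G'$, and lift each cycle to a cycle of $G'$ by inserting paths of $F$. The lifted cycles may share infinite edges, but they share no finite edge.

For a lifted cycle $Z$, let $j$ be the largest index with $z_j\in Z$, and put $\omega_Z=w(z_j)>0$.

**Proposition 4.3** *Every edge of $Z$ has width at least $\omega_Z$. Exactly one member $a_Z$ of the witness of $j$ lies on $Z$. If $b_Z$ is the other member, then*
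$$|y_{a_Z}-y_{b_Z}|\le2m^2\omega_Z\qquad\text{for all }y\in P(2\sigma).$$

**Proof:** The index $j$ is branching because $Z\subseteq G'$. Modulo 2, the cycle $Z$ is the sum of $\Phi_j$ and some cycles $\Phi_i$ with $i<j$. This gives the bound on the widths. Each such $\Phi_i$ contains both or neither of the two members of the witness, while $\Phi_j$ contains exactly one. So $Z$ contains exactly one.

Finally, (1) gives $y_{z_i}\le2m\,w(z_i)\le2m\,\omega_Z$ for $i\ge j$. Apply Proposition 2.3. ∎

We call $b_Z$ the *partner* of $Z$. The next step keeps different cycles from interfering through their partners.

**Proposition 4.4** *In polylogarithmic time and near-linear work, we can retain at least $\nu/9$ of the cycles and reassign their partners in $A$ so that*

*i. no partner lies on a retained cycle;*

*ii. the partners other than $\bot$ are distinct;*

*iii. $|y_{a_Z}-y_{b_Z}|\le4m^2\omega_Z$ for every retained $Z$ and every $y\in P(2\sigma)$.*

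**Proof:** Draw an arc from $Z$ to $Z'$ if $b_Z$ lies on $Z'$. This digraph has no loops and has outdegree at most one, so it can be 3-colored within the stated bounds [8]. Keep a largest color class. Now (i) holds.

Group the kept cycles whose partner is not $\bot$ according to their partner. In each group of size at least two, pair off the cycles and discard a leftover cycle if there is one. In a pair $Z,Z'$ with $\omega_Z\ge\omega_{Z'}$, discard $Z'$ and make $a_{Z'}$ the new partner of $Z$. At least a third of each group survives, and (iii) follows from the triangle inequality.

The new partners lie on distinct discarded cycles of the color class, while the old partners lie on no cycle of that class. This gives (i) and (ii). ∎

### 4.3. Pushing flow

To *push* an amount around a cycle in a given direction is to add it to the flow on forward edges and subtract it on backward edges. This produces a *signed circulation*, which obeys conservation but may have negative values.

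**Algorithm 4.5** [Eliminate finite edges]

For each retained cycle $Z$ in parallel, let $\rho_Z=\min_{e\in Z}\sigma_e$ and do the following.

i. If $\rho_Z\le K^2\omega_Z$, push $\rho_Z$ around $Z$ in the direction of an edge that attains the minimum.

ii. Otherwise push $K^2\omega_Z$ around $Z$. Push against the direction of $a_Z$ if $\sigma_{a_Z}\ge\sigma_{b_Z}$, and along it if not.

Let $x$ be the sum of all the pushes, and let $\sigma'=\sigma-x$. For each cycle treated in step ii, put into a set $X$ whichever of $a_Z,b_Z$ has the larger value of $\sigma'$.

**Proposition 4.6** *The output of Algorithm 4.5 has the following properties.*

*i. $|x_e|\le K^3w(e)$ and $0\le\sigma'_e\le2\sigma_e$ for every edge $e$.*

*ii. $X$ consists of finite edges, and releasing them does not change $P(\sigma')$.*

*iii. At least $\nu/9$ finite edges belong to $X$ or have $\sigma'_e=0$.*

**Proof:** The amount pushed around $Z$ is $\min\{\rho_Z,K^2\omega_Z\}$. For $e\in Z$ this is at most $K^2w(e)$, by Proposition 4.3. There are at most $m$ cycles, so $|x_e|\le K^3w(e)$. A finite edge lies on at most one cycle, so it has $|x_e|\le\sigma_e$. This proves (i).

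Consider a cycle $Z$ treated in step ii. By Proposition 4.4(i), the capacity of $b_Z$ does not change. The capacity of $a_Z$ moves away from it by $K^2\omega_Z$. Let $e$ be the member of $\{a_Z,b_Z\}$ put into $X$, and let $e'$ be the other. Then
$$\sigma'_e\ge\sigma'_{e'}+K^2\omega_Z,$$
and in particular $e\ne\bot$. Every $y\in P(\sigma')$ belongs to $P(2\sigma)$, so Proposition 4.4(iii) gives
$$y_e\le y_{e'}+4m^2\omega_Z\le\sigma'_{e'}+4m^2\omega_Z<\sigma'_e.$$
No member of $P(\sigma')$ saturates $e$, and (ii) follows from Proposition 2.2.

A cycle treated in step i has a finite edge with $\sigma'_e=0$. A cycle treated in step ii contributes to $X$ either one of its own finite edges or its partner. These edges are all distinct by Proposition 4.4(i) and (ii), which proves (iii). ∎

## 5. The blocking flow algorithm

**Algorithm 5.1** [Find a blocking circulation]

**Repeat:**

i. Reduce the instance. If no edge remains, output the sum of the committed circulations and stop.

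ii. Find a cushion $f$ by Algorithm 3.3, and put $\sigma=u-f$.

iii. For the capacities $\sigma$, construct $H$ and find edge-disjoint cycles in it by Proposition 4.1. Lift them, apply Proposition 4.4, and compute $x$ and $X$ by Algorithm 4.5.

iv. Commit $f+x$, and then release $X$.

### 5.1. Correctness

The capacities $\sigma$ of step ii are positive, and they are finite on the same edges as $u$. So the instance with capacities $\sigma$ is also reduced. It has a directed cycle and hence a finite edge, and Section 4 applies to it.

By Definition 3.1 and Proposition 4.6(i),
$$f_e+x_e\ge f_e-K^3w_\sigma(e)\ge0\qquad\text{and}\qquad u-(f+x)=\sigma'\ge0.$$
Thus $f+x\in P(u)$, and committing it leaves the capacities $\sigma'$. The release of $X$ is allowed by Proposition 4.6(ii).

Every change to the instance is therefore one of the three operations of Section 2.1. The zero circulation is blocking for the final, empty instance. Hence the output is blocking for the original one.

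### 5.2. Complexity

**Proof of Theorem 1.1:** Suppose that $k$ finite edges remain after step i. By Propositions 4.1, 4.2 and 4.6(iii), $\Omega(k/\log2k)$ of them are released in step iv or deleted in the next step i. An infinite edge never becomes finite. So there are $O(\log^2m)$ iterations.

Widths and the cycles $C_e$ are obtained from reachability and shortest path computations, one for each capacity threshold. The window problems are solved by Proposition 3.2. Signatures can be written out and compared in pairs. Each iteration thus takes polylogarithmic time on polynomially many processors. Real numbers are only added, subtracted, compared, multiplied by integers of $O(\log m)$ bits, and divided by $K$ or $K^5$. This proves the first assertion.

Now let the capacities be binary integers. If the finite capacities at the start of an iteration are multiples of $\Delta$, then all flows and finite capacities computed in it are multiples of $\Delta/K^5$. So $O(\log^3m)$ fractional bits suffice throughout. No finite number exceeds $\operatorname{poly}(m)$ times the largest input capacity. Hence all the arithmetic is in $\mathcal{NC}$.

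Finally we make the output integral by Eulerian rounding, as in [5, Section 5.1]. Suppose that all values are multiples of $\Delta=2^{-j}$ with $j\ge1$. The edges carrying odd multiples form a subgraph in which every degree is even. Partition it into closed trails and push $\Delta$ around each. All values become multiples of $2\Delta$, and each stays between its floor and its ceiling. After $O(\log^3m)$ such steps the circulation is integral and feasible. Saturated edges had integral flow and were never changed, so the circulation is still blocking. ∎

### 5.3. Consequences

**Corollary 5.2** *In either model of Theorem 1.1, the following can be computed deterministically with polynomially many processors. For binary inputs, $\tilde O$ hides factors polylogarithmic in the input length.*

*i. Given a flow $\phi$, a flow $\phi'\le\phi$ with acyclic support and the same net flow at every vertex, in $\tilde O(1)$ time.*

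*ii. A flow with no augmenting path of at most $\ell$ edges, in $\tilde O(\ell)$ time. In particular, a maximum flow in $\tilde O(n)$ time.*

*iii. A minimum cost circulation, for finite capacities and integer costs of absolute value at most $C$, in $\tilde O(n\log(nC))$ time.*

**Proof:** For (i), use $\phi$ as the capacities and subtract a blocking circulation. For (ii), run $\ell$ phases of Dinic's algorithm [6]. Each phase consists of a breadth first search and a blocking flow computation, and increases the residual distance from $s$ to $t$. For (iii), use the parallel algorithm of [9, 10], whose time is dominated by $O(n\log(nC))$ blocking flow computations. ∎

**Remark 5.3** The best strongly polynomial time bound for maximum flow given in [15] is $\tilde O(m)$, which is achieved there with much less work than in Corollary 5.2. A bound of $\tilde O(n)$ was claimed in [20], but [15] reports a counterexample to its analysis. As noted in [15], time $O(n^{1-\epsilon})$ would also give a polynomial parallel speedup for the circuit value problem.

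## 6. Reducing the work on acyclic networks

We now implement Algorithm 5.1 more economically. We call a computation *cheap* if it takes $\tilde O(1)$ time and $\tilde O(m)$ work.

### 6.1. Edge-disjoint cycles with almost linear work

We replace Proposition 4.1 by the following. The idea of grouping non-tree edges by blocks of a spanning tree comes from the cycle covers of Parter and Yogev [19].

**Proposition 6.1** *In a graph with $k\ge1$ edges and cycle rank at least $k/3$, one can deterministically find $k/2^{O(\sqrt{\log 2k})}$ edge-disjoint cycles in polylogarithmic time and $k\,2^{O(\sqrt{\log 2k})}$ work.*

**Proof:** We may assume that $k$ is large, since otherwise one cycle suffices. Connect the graph by adding bridges, and take an Euler tour of a spanning tree. Regard the tour as a line of positions, in which each step is labeled by the tree edge it traverses. Insert unlabeled steps so that each end of each non-tree edge has a position of its own, at which the tour visits that vertex. There are at most $6k$ positions.

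Let $d=\lceil\sqrt{\log_26k}\,\rceil$ and $B=2^d$. An *$\ell$-block* is an aligned interval of $B^\ell$ positions. The whole line lies in one $d$-block.

An *item* consists of a nonempty set $Q$ of non-tree edges, a list of *fixed* intervals, and one *pending* interval with ordered ends $(p,p')$. Its *subgraph* is the sum modulo 2 of $Q$ and the labels in all these intervals. We maintain three properties: each such subgraph has even degrees, the sets $Q$ are disjoint, and all ends of pending intervals are distinct. Initially each non-tree edge is an item, and its pending interval joins its two positions.

Two items with pending intervals $(p,p')$ and $(q,q')$ can be *merged*. We unite their sets and their lists, add the interval between $p'$ and $q'$ as a fixed interval, and make $(p,q)$ pending. The new subgraph is the sum of the two old ones.

For $\ell=d-1,\dots,3$ we do the following. At this point every pending interval lies in an $(\ell+1)$-block. Group the items by the ordered pair of $\ell$-blocks that contain their two ends, and sort each group by the second end. Merge the first item with the second, the third with the fourth, and so on, discarding a leftover item. Now every pending interval lies in an $\ell$-block.

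At each level there are at most $\gamma=6k/B^2+B$ groups, so $I$ items become at least $(I-\gamma)/2$. The final number of items is therefore at least $k/(3B)-\gamma\ge k/(4B)$.

The intervals fixed by one group are disjoint and lie in its second block, and each block is the second block of at most $B$ groups. So at the end each step of the tour lies in at most $dB$ fixed intervals. It also lies in at most $B^3$ pending intervals, since these lie within 3-blocks and have distinct ends. Hence each tree edge belongs to $O(B^3)$ of the subgraphs, and $O(kB^6)$ pairs of subgraphs share an edge.

At least half of the subgraphs therefore share edges with only $O(B^7)$ others. A maximal independent set among these gives $\Omega(k/B^8)$ edge-disjoint subgraphs. Each is nonempty and has even degrees, so it contains a cycle. All of this takes polylogarithmic time and $kB^{O(1)}$ work. ∎

With this routine, Algorithm 5.1 makes $2^{O(\sqrt{\log m})}$ iterations.

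**Proposition 6.2** *Given the widths, step i of Algorithm 5.1 is cheap. So is step iii, apart from the search for edge-disjoint cycles.*

**Proof:** We compare signatures without writing them out. Subdivide each $z_j$ and add one half of it to $T$, so that every signature is that of a tree edge. Root the trees. The vertices below a tree edge $a$ form an interval $D_a$ in preorder; put $D_\bot=\emptyset$. The signatures of $a$ and $b$ differ in position $j$ if and only if exactly one end of the remaining half of $z_j$ lies in $D_a\triangle D_b$.

Represent that half by the point in the plane given by the preorder numbers of its ends. The first difference between two signatures is then the least index in a union of $O(1)$ rectangles. A two-dimensional range tree, which is cheap to build, answers this query in polylogarithmic time.

We can therefore sort the signatures lexicographically at low cost, which identifies the edges in series. It also gives all branching indices with witnesses, because the first difference of any pair is also that of some adjacent pair.

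A lifted cycle is stored as its finite edges and the ends of its paths in $F$. Its largest index is found by path maximum queries in $F$. The values of $x$ on $F$ follow from its values on the finite edges by subtree sums. ∎

### 6.2. Computing the cushion

Let the instance be an acyclic network with a return edge. For given capacities, let $\alpha(v)$ be the largest bottleneck capacity of a path from $s$ to $v$, and $\beta(v)$ that of a path from $v$ to $t$. Here $\alpha(s)=\beta(t)=\infty$, and the value is $0$ if there is no path.

The width of an edge $(v,v')$ is the minimum of $\alpha(v)$, its capacity, and $\beta(v')$. Choosing an optimal last edge for each vertex gives a tree of widest paths from $s$, and similarly there is a tree of widest paths to $t$. We take the cycles $C_e$ along these trees. Step i of Algorithm 3.3 then amounts to subtree sums.

**Proposition 6.3** *Given $\alpha$ and $\beta$ for the current capacities $\sigma$, a stage of Algorithm 3.3 reduces cheaply to finding one $W$-blocking circulation. Its graph is an acyclic network with a return edge, with at most $n$ vertices, at most $m$ edges and depth at most $r$. Its capacities are integers $c\le U$ with $c(W)\le U/8$, and the return edge has capacity $U$ and is not in $W$.*

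**Proof:** Consider a window $i$ of the stage. Call $v$ *rich* if $v\in\{s,t\}$ or $\min\{\alpha(v),\beta(v)\}\ge K^8\delta_i$. Form a network $N_i$ from the non-return edges whose width lies in $[\delta_i,K^8\delta_i)$. Replace every rich tail by a new source $s'$ and every rich head by a new sink $t'$. Give these edges the capacities (2) with unit $\delta_i$, and put those that belong to $W_i$ into $W$.

Within a stage, the ranges $[\delta_i,K^8\delta_i)$ are disjoint. Every inner vertex $v$ of $N_i$ has $\min\{\alpha(v),\beta(v)\}$ in the range of $i$. So the networks $N_i$ share no edges and no inner vertices. Glue them at $s'$ and $t'$, and add a return edge of capacity $U$. The result has the stated properties. Let $h$ be a $W$-blocking circulation in it.

Define $g^i$ by multiplying the flow of $h$ on $N_i$ by $\delta_i$ and extending it. The extension runs from $s$ to the rich tails and from the rich heads to $t$ along the two trees, and then over the return edge. One subtree sum computation in each tree performs the extensions for all $i$ together.

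The tree edges used by $g^i$ have width at least $K^8\delta_i$, so they are not in $N_i$. Extended paths are simple because the network is acyclic. Each such tree edge $e$ therefore receives at most $U\delta_i\le\sigma_e-\delta_i$. This proves (a).

For (b), take an $s$-$t$ path through an edge $e\in W_i$. We may assume that all its edges have capacity at least $\delta_i$. Consider the segment between consecutive rich vertices that contains $e$. An edge of width at least $K^8\delta_i$ has two rich ends, so it could lie on the segment only by being $e$ itself. But $\sigma_e<K^6\delta_i$. Hence the segment is an $s'$-$t'$ path of $N_i$ that meets $W$, and (b) follows as in Section 3.1. ∎

### 6.3. Complexity

Each of the $2^{O(\sqrt{\log m})}$ iterations now consists of cheap steps, one use of Proposition 6.1, $O(1)$ computations of $\alpha$ and $\beta$, and eight problems of the kind in Proposition 6.3. It remains to implement the last two.

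**Proof of Theorem 1.2(i):** The values $\alpha$ and $\beta$ are computed by $r$ rounds of relaxing all edges, in $\tilde O(r)$ time on $m$ processors.

To find a $W$-blocking circulation we use Cohen's path count algorithm [5, Section 4], restricted to paths that meet $W$. We repeat its short analysis for this variant. Let $c'$ be the remaining capacities. Call an $s'$-$t'$ path *live* if it meets $W$ and has $c'_e\ge1$ on all its edges. Put
$$q_e=\sum_{\text{live }p\ni e}\ \prod_{e'\in p\setminus\{e\}}c'_{e'},\qquad q=\max_eq_e.$$
While live paths exist, send $q^{-1}\prod_{e\in p}c'_e$ units along every live path $p$. An edge $e$ receives $c'_eq_e/q\le c'_e$. The sum $c'_eq_e$ is the difference of two weighted path counts on the edges with $c'\ge1$, one with and one without the edges of $W$. It is computed by forward and backward passes in $\tilde O(r)$ time.

Each $q_e$ is nonincreasing, and $1\le q\le(mU)^r$ while live paths exist. Suppose that $q$ stays above half of its starting value during $\log_2U+2$ consecutive augmentations. An edge attaining the maximum in the last of them had $q_e>q/2$ in all of them. It lost more than half of its remaining capacity each time, so its capacity was below 1 before the last one. This is a contradiction. Hence there are $O(r\log^2m)$ augmentations.

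At the end, every path that meets $W$ has an edge with $c'_e<1$. All flow was sent on paths meeting $W$, so its value is at most $c(W)\le U/8$. Such an edge therefore has $c_e<U$. The rounding algorithm of [5, Section 5.2] cheaply produces an integral flow in which each value is the floor or the ceiling of the old one. Together with the return edge, this flow is $W$-blocking. The time is $\tilde O(r^2)$ on $m$ processors. ∎

**Proof of Theorem 1.2(ii):** We use the algorithm of van den Brand, Gholizadeh, Jiang and de Vos [2, Theorem 1.2 and Corollary 1.5]. For polynomially bounded integer capacities and costs, it finds an exact minimum cost maximum flow with high probability, in $\tilde O(\sqrt n)$ time and $\tilde O(m+n^{1.5})$ work. It solves single-source reachability within the same bounds. We merge parallel edges of the input in advance.

By Proposition 3.2, a $W$-blocking circulation is obtained by maximizing $h(W)$. Give cost $-1$ to the edges of $W$ and cost $0$ to the others. Replace the return edge by two edges of capacity $U$, one from a new source to $s'$ and one from $s'$ to $t'$. A minimum cost maximum flow then maximizes $h(W)$. Parallel edges occur only at $s'$ and $t'$. They are removed by merging those of equal cost and subdividing the $O(n)$ that remain.

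The values $\alpha(v)$ are found by a simultaneous binary search in the sorted list of the capacities and $0$. After each step, every $v\ne s$ knows which interval of a common partition of this list contains $\alpha(v)$. Let $\theta(v)$ be the least value in the upper half of that interval.

For the next step, consider the edges $(v,v')$ with $v'\ne s$ and capacity at least $\theta(v')$. If $v=s$, or the interval of $v$ is higher than that of $v'$, replace the edge by $(s,v')$. If the two intervals are equal, keep the edge. Delete all other edges. Then $\alpha(v')\ge\theta(v')$ exactly when $v'$ is reachable from $s$. Indeed, a path to $v'$ with bottleneck at least $\theta(v')$ visits no lower interval, and its part after the last higher vertex (or after $s$) survives. The converse is immediate.

So $O(\log m)$ reachability computations give $\alpha$, and likewise $\beta$. Multiplying by the number of iterations gives the stated bounds. ∎

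## 7. Open problems

**Near-linear work.** The factor $2^{O(\sqrt{\log m})}$ in Theorem 1.2 comes only from Proposition 6.1. Finding $k/\operatorname{polylog}(k)$ edge-disjoint cycles in polylogarithmic time and near-linear work would give exact blocking flows in $\tilde O(r^2)$ time on $m$ processors, for all capacities.

**Avoiding matching.** Proposition 3.2 solves an optimization problem where a blocking condition would suffice. Is there a direct $\mathcal{NC}$ algorithm for the window problem whose work is close to that of transitive closure?

**Several commodities.** Can one find in $\mathcal{NC}$, for binary capacities, a multicommodity flow that saturates an edge on every path of every commodity? Propositions 2.3 and 4.2 rely on cuts and on the conservation of a single flow, and we do not know a substitute for them.
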